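# Nonlinear Benchmarks under Common Jump Noise: A Sharp Criterion for Mean-Field Equilibria of Investment and Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove existence and uniqueness of equilibria in mean-field games of investment and hedging with exponential utility, where agents measure their wealth against nonlinear functions of the population average. The market is incomplete and non-Markovian, with common and idiosyncratic jumps. Becherer and Hesse solved this game for linear benchmarks $x\mapsto\rho x$ with $\mathbb E[\rho]\ne1$. We allow individual combinations of finitely many arbitrary Lipschitz functions, plus a bounded random nonlinearity. If the slopes lie between individual bounds $\underline\rho$ and $\overline\rho$ with $1\notin[\mathbb E\underline\rho,\mathbb E\overline\rho]$, there is exactly one equilibrium, for every horizon and every bounded claim. The criterion is sharp: whenever the extreme slopes of a type-dependent benchmark satisfy $\mathbb E\underline\rho<1<\mathbb E\overline\rho$, one common Poisson process and a bounded claim suffice to produce a continuum of equilibria.

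## 1 Introduction

We study a mean-field game (MFG) of investors with exponential utility who hedge a liability exposed to common and idiosyncratic jumps. Each investor compares her net wealth with a benchmark $f(F)$, where $F$ is the average net wealth of the population. Becherer and Hesse [BH, Theorem 3.8] proved that there is a unique mean-field equilibrium (MFE) when $f(x)=\rho x$ and $\mathbb E[\rho]\neq1$. Hurdles, caps and contracts triggered by the industry's result fall outside their theorem. We remove the linearity assumption while keeping their market, information structure and class of strategies.

Our contributions are the following. (i) We prove existence and uniqueness of the MFE for nonlinear benchmarks under the slope condition $1\notin[\mathbb E\underline\rho,\mathbb E\overline\rho]$ (Theorem 3.4). For linear benchmarks this is exactly the condition of [BH], and we recover their formula. (ii) We characterize the MFE by a fully coupled McKean–Vlasov forward-backward system with jumps, which we solve on any horizon without smoothness or convexity assumptions. (iii) We prove a converse for every type-dependent benchmark with $\mathbb E\underline\rho<1<\mathbb E\overline\rho$ (Theorem 3.5). (iv) We show that common jumps can destroy uniqueness in a game that is well posed without them (Section 6.2), an effect that is absent for linear benchmarks.

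The argument of [BH] uses that a linear function of average trading gains is itself a trading gain. Subtracting it leaves a single-agent backward stochastic differential equation with jumps (JBSDE). A nonlinear benchmark generally cannot be replicated, so the coupling remains. We first truncate the exponential generator and construct a Lipschitz decoupling field, using that two average wealth processes cannot cross.

The main difficulty is to remove the truncation, since the benchmark is unbounded and the generator grows exponentially. We prove an a priori bound at wealth levels around which the benchmark is almost affine, and we show that a bound at a single level persists for a fixed time. An ergodic argument supplies long chains of almost affine points for every Lipschitz function. Together these facts give a global bound.

MFGs go back to [HMC, LL]. Portfolio games with linear or geometric relative performance criteria are studied in [ET, FR, LZ], with random coefficients in [FZ, TZ], and with jump signals in [BS]. The reduction of a linear game to single-agent problems appears in [BG]. Becherer, Hesse and Tangpi [BHT] treat the linear game with unhedgeable Brownian noise and its risk aversion limits.

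The closest work on nonlinear benchmarks is by Souganidis and Zariphopoulou [SZ1, SZ2], who use master equations in complete Markovian markets without idiosyncratic noise. To our knowledge, nonlinear benchmarks have not been treated for heterogeneous agents with unhedgeable common risk. Fully coupled McKean–Vlasov systems with jumps are solved in [FG] under monotonicity conditions, which we do not impose. We take the continuation of decoupling fields from [D, Z, MWZZ], martingale optimality from [HIM], and the truncation of the jump generator from [B].

Section 2 describes the setting. Section 3 formulates the game, states the results and solves the best response problem. Section 4 treats the truncated system, and Section 5 proves the main theorem. Section 6 proves the converse. Three auxiliary lemmas are in the appendix.

## 2 Preliminaries

This section recalls the framework of [BH] and the standard results that we use.

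### 2.1 Stochastic basis and random measures

Fix $T<\infty$ and a stochastic basis $(\Omega,\mathcal F_T,\mathbb F,\mathbb P)$ with the usual conditions. It carries a $d$-dimensional Brownian motion $W$ and an integer-valued random measure $\mu$ on $[0,T]\times E$, where $E=\mathbb R^l\setminus\{0\}$. Let $\nu$ be the compensator of $\mu$ and $\tilde\mu=\mu-\nu$. Integral processes are written $U*\mu$.

**Assumption 2.1.** We have $\nu(dt,de)=\zeta_t(e)\lambda(de)dt$ for a finite measure $\lambda$ and a bounded predictable $\zeta$. Every square integrable martingale has the form $M_0+\int Z\,dW+U*\tilde\mu$ with predictable $Z$ and $U$.

Put $\nu_t(de)=\zeta_t(e)\lambda(de)$ and fix a constant $c_\nu\ge\nu_t(E)$. Suppose that $Y$ has the same jumps as $U*\tilde\mu$, that $Y'$ is continuous, and that $\tau\geq t$ is a stopping time. Since $\mu$ and $\nu$ give the same expected mass to predictable sets,
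$$
|Y-Y'|\le K\text{ on }[t,\tau]\quad\Longrightarrow\quad |U|\le 2K\text{ on }(t,\tau],\quad \mathbb P\otimes\nu\text{-a.e.}\tag{2.1}
$$

### 2.2 Common noise and types

**Assumption 2.2.** The common noise filtration $\mathbb F^0$ satisfies the usual conditions and $\mathbb F^W\subseteq\mathbb F^0\subseteq\mathbb F$. It is immersed in $\mathbb F$: given $\mathcal F^0_t$, the fields $\mathcal F_t$ and $\mathcal F_T^0$ are independent. The agent's type is described by a $\sigma$-field $\mathcal A\subseteq\mathcal F_0$ independent of $\mathcal F^0_T$.

Write $\mathbb E^0=\mathbb E[\,\cdot\,|\mathcal F_T^0]$. Immersion says equivalently that $\mathbb E^0$ maps $\mathcal F_t$-measurable variables to $\mathcal F^0_t$-measurable ones. Hence the $\mathbb F^0$-predictable projection $\Pi(z)$ of an integrable predictable process $z$ satisfies
$$
\Pi(z)_t=\mathbb E^0[z_t]\quad\text{for a.e. }t.\tag{2.2}
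$$
In particular, $\Pi(az)=\mathbb E[a]z$ if $a\in L^\infty(\mathcal A)$ and $z$ is $\mathbb F^0$-predictable.

### 2.3 The financial market

Discounted prices follow $dS=\operatorname{diag}(S)\sigma\,d\widehat W$, where $\widehat W=W+\int\varphi\,dt$. Both $\sigma$ and $\varphi$ are $\mathbb F^0$-predictable, $\sigma$ is invertible and $\widehat W$-integrable, and $\varphi$ is bounded. Strategies are parametrized so that wealth equals $X^\theta=x_0+\int\theta\,d\widehat W$. They range over the space $\mathbb H^2_{\rm BMO}$ of predictable $\theta$ with
$$
\sup_t\Big\|\mathbb E\Big[\int_t^T|\theta_s|^2ds\,\Big|\,\mathcal F_t\Big]\Big\|_\infty<\infty .
$$
We identify strategies that agree $\mathbb P\otimes dt$-a.e.

Let $\widehat{\mathbb P}$ be the minimal martingale measure, with density $\mathcal E(-\int\varphi\,dW)_T$. Unlike the measure with this name in [BH], it does not depend on the claim. Write
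$$
\widehat{\mathbb E}_\tau=\mathbb E^{\widehat{\mathbb P}}[\,\cdot\,|\mathcal F_\tau],\qquad \|\xi\|_\tau=\widehat{\mathbb E}_\tau[\xi^2]^{1/2}.
$$
We call $(Y,Z,U)$ *square integrable* if $\sup_t Y_t^2$, $\int_0^T|Z_t|^2dt$ and $U^2*\nu_T$ are $\widehat{\mathbb P}$-integrable. All solutions below are understood to be square integrable.

**Remark 2.3.** We use the following standard facts.

1. Under $\widehat{\mathbb P}$, the process $\widehat W$ is a Brownian motion, $\mu$ has compensator $\nu$, and $(\widehat W,\tilde\mu)$ has the representation property [HWY, Theorem 13.22]. The density is $\mathcal F_T^0$-measurable, so $\mathbb E^0$, $\Pi$, the law on $\mathcal A$ and Assumption 2.2 are unaffected.
2. The space $\mathbb H^2_{\rm BMO}$ is the same under $\mathbb P$ and $\widehat{\mathbb P}$, and $\int_0^T|\theta|^2dt$ has all moments for its elements [K2]. The stochastic exponential of a BMO martingale with jumps bounded below by a constant greater than $-1$ is a uniformly integrable martingale [K1].
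3. A JBSDE with terminal value in $L^2(\widehat{\mathbb P})$ and a uniformly Lipschitz generator that is bounded at zero has a unique solution [B, Proposition 3.2].
4. Let $\gamma>0$ be a predictable function with $\gamma$ and $1/\gamma$ bounded. The density $\mathcal E((\gamma-1)*\tilde\mu)_T$ lies in $L^2(\widehat{\mathbb P})$ and defines a probability $\widehat{\mathbb P}^\gamma$. Under it, $\widehat W$ is a Brownian motion and $\mu$ has compensator $\gamma\nu$. A local $\widehat{\mathbb P}^\gamma$-martingale whose supremum is in $L^2(\widehat{\mathbb P})$ is a $\widehat{\mathbb P}^\gamma$-martingale, by Cauchy–Schwarz.

## 3 The mean-field game with nonlinear benchmarks

This section states our two theorems and solves the agent's problem for a given mean field.

**Assumption 3.1.** The initial capital is $x_0\in L^2(\mathcal A)$ and the claim is $B\in L^\infty(\mathcal F_T)$. The risk aversion $\alpha$ is $\mathcal A$-measurable, with $0<\alpha_0\le\alpha\le\alpha_1$ for constants $\alpha_0,\alpha_1$. The benchmark $f:\Omega\times\mathbb R\to\mathbb R$ is $\mathcal F_T\otimes\mathcal B(\mathbb R)$-measurable and has two properties.

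1. There are $\underline\rho,\overline\rho\in L^\infty(\mathcal A)$ with $\underline\rho\le\frac{f(y)-f(x)}{y-x}\le\overline\rho$ for all $x\ne y$.
2. There are $m\in\mathbb N$, weights $\rho\in L^\infty(\mathcal A;\mathbb R^m)$ and a Lipschitz function $\psi:\mathbb R\to\mathbb R^m$ such that $f-\rho\cdot\psi$ is bounded on $\Omega\times\mathbb R$.

**Example 3.2.** The assumption covers the following benchmarks.

1. $f=\rho\psi$ for any Lipschitz $\psi$. The game of [BH] is the case $\psi(x)=x$.
2. Finitely many types, each with its own arbitrary Lipschitz benchmark.
3. Hurdles $\rho\max(x,K)$ and caps $\rho\min(x,K)$ with any $K\in L^\infty(\mathcal F_T)$.
4. $f(x)=\rho x+\mathbf 1_A\min\{(K_1-x)^+,K_2\}$ with $A\in\mathcal F_T$ and constants $K_1,K_2\ge0$. Here the agent has also written a stop-loss contract on the industry's result.

The game is given by the scheme
$$
\begin{cases}
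1.\ \text{Fix a random variable }F.\\
2.\ \text{Find }\widetilde\theta\text{ maximizing }\mathbb E\big[-e^{-\alpha(X_T^\theta-B-f(F))}\,\big|\,\mathcal F_0\big]\text{ over }\theta\in\mathbb H^2_{\rm BMO}.\\
3.\ \text{Require }F=\mathbb E^0[X_T^{\widetilde\theta}-B].
\end{cases}\tag{3.1}
$$

**Definition 3.3.** A strategy $\widetilde\theta\in\mathbb H^2_{\rm BMO}$ is an MFE if it is optimal in step 2 for the variable $F$ that it determines in step 3.

Define
$$
g(x)=B+f(x-\mathbb E^0B),\qquad h=\rho\cdot\psi,\qquad j(u)=\frac{e^{\alpha u}-1-\alpha u}{\alpha}.
$$
The equilibrium will be described by the system
$$
dG_t=\Pi(Z+\varphi/\alpha)_t\,d\widehat W_t,\tag{3.2}
$$
$$
dY_t=\Big(\frac{|\varphi_t|^2}{2\alpha}-\int_E j(U_t)\,d\nu_t\Big)dt+Z_t\,d\widehat W_t+\int_EU_t(e)\,\tilde\mu(dt,de),\qquad Y_T=g(G_T).\tag{3.3}
$$

**Theorem 3.4.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and suppose that*
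$$
1\notin\big[\mathbb E\underline\rho,\ \mathbb E\overline\rho\big].\tag{3.4}
$$

*(a) The system (3.2)–(3.3) with $G_0=\mathbb E[x_0]$ has exactly one solution with bounded $U$. For this solution, $Y-h(G)$ is bounded and $Z\in\mathbb H^2_{\rm BMO}$.*

*(b) The game (3.1) has exactly one MFE. The strategy and its mean field are*
$$
\widetilde\theta=\frac{\varphi}{\alpha}+Z,\qquad F=G_T-\mathbb E^0B .
$$

*(c) The mean field depends on $x_0$ only through $\mathbb E[x_0]$, and is almost surely nondecreasing in it.*

Condition (3.4) does not involve the horizon, the claim, the risk aversion or the jump intensities. The next theorem shows that it cannot be relaxed beyond its endpoints, even for one fixed benchmark.

**Theorem 3.5.** *Let $\varphi=0$, let $N^0$ be a Poisson process, and let $\mathcal A$, $W$ and $N^0$ be independent, with $\mathcal A$ nontrivial. Let $\mathbb F^0$ be generated by $(W,N^0)$, and $\mathbb F$ by $\mathbb F^0$ and $\mathcal A$. Let $x_0,\alpha,f$ satisfy Assumption 3.1, with $f$ measurable for $\mathcal A\otimes\mathcal B(\mathbb R)$. Take $\underline\rho$ and $\overline\rho$ to be the infimum and supremum of the difference quotients of $f$. If*
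$$
\mathbb E\underline\rho<1<\mathbb E\overline\rho,
$$
*then for every $T>0$ there is a bounded claim $B$ for which (3.1) has a continuum of equilibria.*

**Remark 3.6.**

1. For $f(x)=\rho x$, condition (3.4) reads $\mathbb E[\rho]\ne1$. The triple $(Y-\rho G,Z-\rho\Pi(\widetilde\theta),U)$ then solves (3.3) with terminal value $B-\rho\mathbb E^0B$. So $\widetilde\theta-\rho\Pi(\widetilde\theta)$ is the single-agent optimizer $\theta^B$ for that liability. Applying $\Pi$ gives the formula of [BH],
$$
\widetilde\theta=\theta^B+\frac{\rho}{1-\mathbb E[\rho]}\Pi(\theta^B).
$$
2. As a condition on the bounds $\underline\rho,\overline\rho$, (3.4) is exact. If it fails, some convex combination $\rho$ of the bounds has mean one. For $\varphi=0$, $B=0$ and $f(x)=\rho x$, every $\rho\bar\theta$ with $\mathbb F^0$-predictable $\bar\theta\in\mathbb H^2_{\rm BMO}$ is then an MFE.
3. For a fixed nonlinear $f$, we do not decide the endpoint cases $\mathbb E\underline\rho=1$ and $\mathbb E\overline\rho=1$. We also leave open whether part 2 of Assumption 3.1 can be dropped.

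We now fix constants, assuming (3.4) until the end of Section 5. After rescaling $\psi$, we have $|\rho|\le1$. Let $L$ bound $|\underline\rho|$, $|\overline\rho|$ and the Lipschitz constant of $\psi$. Let $b$ bound $|g-h|$, and let $c_0$ bound both $|\varphi|^2/(2\alpha_0)$ and $|\varphi|/\alpha_0$. Put
$$
r=\tfrac12(\underline\rho+\overline\rho),\qquad \kappa=\tfrac12(\overline\rho-\underline\rho),\qquad \delta=|1-\mathbb Er|-\mathbb E\kappa .
$$
Then $\delta>0$ is the distance from $1$ to the interval in (3.4). Choose $\eta\in(0,1]$, and for each $R>0$ a step size $\Delta_R\in(0,1]$, such that
$$
(1+\eta)(\mathbb E\kappa+\eta)\le\mathbb E\kappa+\frac\delta2,\qquad e^{\alpha_1R}\sqrt{c_\nu\Delta_R}\le\frac{\eta}{1+\eta}.\tag{3.5}
$$
For $n>0$ let $[u]_n=(-n)\vee u\wedge n$ and
$$
j_n(u)=\int_0^u\big(e^{\alpha[v]_n}-1\big)dv .
$$
Then $j_n\ge0$, $j_n=j$ on $[-n,n]$, and $|j_n'(u)|\le e^{\alpha_1(n\wedge|u|)}$. We write $(3.3)_n$ for (3.3) with $j_n$ in place of $j$.

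The following proposition is what gives uniqueness in the whole class $\mathbb H^2_{\rm BMO}$. It does not need (3.4), since any $\eta$ will do in its proof.

**Proposition 3.7.** *Let $\bar\theta\in\mathbb H^2_{\rm BMO}$, $x\in\mathbb R$ and $G=x+\int\bar\theta\,d\widehat W$. Then (3.3) has exactly one solution with bounded $U$. For it, $Y-h(G)$ is bounded and $Z\in\mathbb H^2_{\rm BMO}$. Moreover, $Z+\varphi/\alpha$ is the unique maximizer of $\mathbb E[-e^{-\alpha(X^\theta_T-g(G_T))}|\mathcal F_0]$ over $\mathbb H^2_{\rm BMO}$.*

*Proof.* Let $\beta$ be a constant bounding $P_t=\widehat{\mathbb E}_t\int_t^T|\bar\theta|^2ds$, and let $(Y,Z,U)$ solve $(3.3)_n$. We bound $Y-h(G)$ independently of $n$. Since $j_n\ge0$,
$$
Y_t\ge\widehat{\mathbb E}_t[g(G_T)]-c_0T\ge h(G_t)-b-L\sqrt\beta-c_0T .
$$
For the upper bound put $\gamma=e^{\alpha[U]_n}$ and $\ell(\gamma)=\gamma\log\gamma-\gamma+1\ge0$. Then $j_n(U)=(\gamma-1)U-\ell(\gamma)/\alpha$. Taking conditional expectations under $\widehat{\mathbb P}^\gamma$ gives
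$$
Y_t\le\widehat{\mathbb E}^\gamma_t[g(G_T)]-\frac{H_t}{\alpha_1},\qquad H_t=\widehat{\mathbb E}^\gamma_t\int_t^T\!\!\int_E\ell(\gamma)\,d\nu .
$$
The $\widehat{\mathbb P}$-martingale $P+\int|\bar\theta|^2ds$ is square integrable. By (2.1), its jump integrand $U'$ satisfies $|U'|\le\beta$. Using $|\gamma-1|\le1+\ell(\gamma)$, we obtain
$$
\widehat{\mathbb E}^\gamma_t|G_T-G_t|^2=P_t+\widehat{\mathbb E}_t^\gamma\int_t^T\!\!\int_EU'(\gamma-1)\,d\nu\le\beta(1+c_\nu T+H_t).
$$
Therefore
$$
Y_t-h(G_t)\le b+\sup_{H\ge0}\Big(L\sqrt{\beta(1+c_\nu T+H)}-\frac H{\alpha_1}\Big)<\infty .
$$
By (2.1), $|U|\le n$ for large $n$, so $(Y,Z,U)$ solves (3.3). Two solutions with bounded $U$ solve the same truncated equation and hence coincide. Lemma A.2, applied to $Y-h(G_t)$ on $[t,(t+\Delta_n)\wedge T]$, bounds the conditional expectation of $\int|Z|^2ds$ over that interval uniformly in $t$. Thus $Z\in\mathbb H^2_{\rm BMO}$.

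The verification is as in [HIM, B, BH]. For $\theta\in\mathbb H^2_{\rm BMO}$, Itô's formula gives
$$
e^{-\alpha(X_T^\theta-Y_T)}=e^{-\alpha(x_0-Y_0)}\,e^{\frac{\alpha^2}2\int_0^T|\theta-Z-\varphi/\alpha|^2dt}\;\mathcal E\Big(\alpha\!\int\!(Z-\theta)\,dW+(e^{\alpha U}-1)*\tilde\mu\Big)_T .
$$
The last factor is positive and has conditional $\mathbb P$-mean one given $\mathcal F_0$, by Remark 2.3.2. So $\theta$ is optimal exactly when $\theta=Z+\varphi/\alpha$. ∎

## 4 An auxiliary system with truncated generator

In this section $n$ is fixed, and the *truncated system* means (3.2) together with $(3.3)_n$. We solve it on $[0,T]$ by propagating the slope bounds of $g$ backwards in time.

Call an $\mathcal F_t\otimes\mathcal B(\mathbb R)$-measurable function $v$ *admissible at time $t$* if $v(0)\in L^2(\widehat{\mathbb P})$ and
$$
|v(y)-v(x)-r(y-x)|\le\kappa|y-x|\qquad\text{for all }x,y.\tag{4.1}
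$$
Condition (4.1) says that the slopes of $v$ lie in $[\underline\rho,\overline\rho]$. In particular, $g$ is admissible at time $T$.

**Proposition 4.1.** *For every $t\le T$ and $\chi\in L^2(\mathcal F_t^0,\widehat{\mathbb P})$, the truncated system on $[t,T]$ with $G_t=\chi$ has a unique solution, and $G_T$ is nondecreasing in $\chi$. There are functions $u(s,\cdot)$, admissible at time $s$ and independent of $(t,\chi)$, such that $Y_s=u(s,G_s)$ a.s. for each $s\in[t,T]$.*

*Proof.* We first work on $[t,t_1]$ with $t_1-t\le\Delta_n$ and terminal condition $Y_{t_1}=v(G_{t_1})$, where $v$ is admissible at time $t_1$.

*Step 1: local solution.* Given a square integrable $\mathbb F^0$-predictable $\bar\theta$, put $G=\chi+\int_t^\cdot\bar\theta\,d\widehat W$, solve the backward equation, and set
$$
\Gamma_\chi(\bar\theta)=\frac{\Pi(Z+\varphi/\alpha-r\bar\theta)}{1-\mathbb Er}.
$$
Since $\Pi(r\bar\theta)=\mathbb E[r]\bar\theta$, solutions of the system correspond to fixed points of $\Gamma_\chi$.

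For two inputs $(\chi,\bar\theta)$ and $(\chi',\bar\theta')$, put $M=G-G'$ and $V=Y-Y'-rM$. Then $|V_{t_1}|\le\kappa|M_{t_1}|$, and $V$ has Brownian integrand $z=Z-Z'-r(\bar\theta-\bar\theta')$. For an $\mathbb F^0$-stopping time $\tau$ with values in $[t,t_1]$, Lemma A.2 gives
$$
\Big\|\int_\tau^{t_1}z\,d\widehat W\Big\|_\tau\le(1+\eta)\kappa\,\|M_{t_1}\|_\tau .
$$
We project by Lemma A.1. Since $\|M_{t_1}\|_\tau$ is $\mathcal F_T^0$-measurable and $\kappa$ is independent of $\mathcal F_T^0$,
$$
\Big\|\int_\tau^{t_1}\big(\Gamma_\chi(\bar\theta)-\Gamma_{\chi'}(\bar\theta')\big)d\widehat W\Big\|_\tau\le q\,\|M_{t_1}\|_\tau,\qquad q=\frac{(1+\eta)\mathbb E\kappa}{|1-\mathbb Er|}<1.\tag{4.2}
$$
Taking $\chi=\chi'$ and $\tau=t$ shows that $\Gamma_\chi$ is a contraction in $L^2(\widehat{\mathbb P}\otimes ds)$.

*Step 2: solutions do not cross.* For two solutions, (4.2) reads $\|M_{t_1}-M_\tau\|_\tau\le q\|M_{t_1}\|_\tau$. Hence $\|M_{t_1}\|_\tau\le|M_\tau|/(1-q)$. Let $\tau$ be the first zero of the continuous process $M$, capped at $t_1$. Then $M_{t_1}=0$ whenever $M$ has a zero. Consequently $M_{t_1}\ge0$ on $\{M_t\ge0\}$ and $M_{t_1}\le0$ on $\{M_t\le0\}$.

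*Step 3: slopes are preserved.* Write $j_n(U)-j_n(U')=(\gamma-1)(U-U')$ with a predictable $\gamma$ taking values in $[e^{-\alpha_1n},e^{\alpha_1n}]$. Both $V$ and $M$ are $\widehat{\mathbb P}^\gamma$-martingales. By Step 2,
$$
|Y_t-Y_t'-r(\chi-\chi')|\le\kappa\,\widehat{\mathbb E}_t^\gamma|M_{t_1}|=\kappa|\chi-\chi'|.\tag{4.3}
$$
For rational $x$, let $u(t,x)$ be the value of $Y_t$ for $\chi=x$. By (4.3), this extends by continuity, off a null set, to an admissible function. Comparing a general $\chi$ with all rational $x$ in (4.3) gives $Y_t=u(t,\chi)$.

*Step 4: continuation.* The step size $\Delta_n$ does not depend on $v$. We can therefore define $u$ backwards over the grid $(T-i\Delta_n)^+$, starting from $u(T,\cdot)=g$. Solving forwards over this grid, with terminal functions given by $u$, yields a solution. Backward induction shows that any solution satisfies $Y_s=u(s,G_s)$, so it is unique by Step 1. Monotonicity follows from Step 2 on each interval. ∎

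The next estimate has a constant that does not depend on the truncation level.

**Lemma 4.2.** *There is $\Lambda\ge1$, independent of $n$, such that $\Phi(K)=\Lambda(1+K)$ has the following property. Consider a solution of the truncated system on $[t,T]$, and put*
$$
M=G-G_t,\qquad V=Y-h(G_t)-rM .
$$
*Let $R>0$, and let $\tau$ be an $\mathbb F^0$-stopping time with $t\le\tau\le(t+\Delta_R)\wedge T$ and $n\wedge|U|\le R$ on $(t,\tau]$. If $|V_\tau|\le K+(\kappa+\eta)|M_\tau|$ for a constant $K\geq 0$, then $|V_t|\le\Phi(K)$ and $\|M_\tau\|_t\le\Phi(K)$.*

*Proof.* Let $\bar\theta=\Pi(Z+\varphi/\alpha)$ and $z=Z-r\bar\theta$. Lemma A.2 gives
$$
|V_t|\vee\Big\|\int_t^\tau z\,d\widehat W\Big\|_t\le(1+\eta)\big(K+c_0+(\kappa+\eta)\|M_\tau\|_t\big).\tag{4.4}
$$
We have $\Pi(z)=(1-\mathbb Er)\bar\theta-\mathbb E[1/\alpha]\varphi$. So Lemma A.1 and (3.5) yield
$$
(\mathbb E\kappa+\delta)\|M_\tau\|_t\le c_0+2(K+c_0)+(\mathbb E\kappa+\delta/2)\|M_\tau\|_t .
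$$
Thus $\|M_\tau\|_t\le(4K+6c_0)/\delta$. Inserting this in (4.4) bounds $|V_t|$. ∎

## 5 Removal of the truncation and proof of the main theorem

For the field $u$ of Proposition 4.1, define
$$
k(t,x)=\|u(t,x)-h(x)\|_\infty .
$$
We have $k(T,x)\le b$ and $k(t,y)\le k(t,x)+2L|y-x|$. In view of (2.1), our aim is to bound $k$ independently of $n$. Lemma 5.1 extends a bound at one point over a fixed time, and Lemma 5.2 improves the bound at points where $\psi$ is almost affine. Proposition 5.3 alternates between the two. All time intervals are intersected with $[0,T]$.

**Lemma 5.1.** *Suppose that $k(t_1,x)\le K$.*

*(a) We have $k(t,x)\le\Phi(K)$ for $t\in[t_1-\Delta_n,t_1]$.*

*(b) The same bound holds on $[t_1-\Delta^*(K),t_1]$, where $\Delta^*(K)>0$ is independent of $n$, $x$ and $t_1$.*

*Proof.* Take the solution with $G_t=x$, and let $M,V$ be as in Lemma 4.2. Then $V_t=u(t,x)-h(x)$. By (4.1), for each $s\ge t$,
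$$
|V_s|\le k(s,x)+\kappa|M_s|\quad\text{a.s.}\tag{5.1}
$$
Lemma 4.2 with $R=n$ and $\tau=t_1$ proves (a).

For (b), put
$$
K_2=\Phi(\Phi(K)),\qquad D=K_2/\eta,\qquad R=2(K_2+LD),\qquad\Delta^*(K)=\Delta_R .
$$
We claim that, for $t\in[t_1-\Delta_R,t_1]$,
$$
k(\cdot,x)\le K_2\text{ on }[t,t_1]\quad\Longrightarrow\quad k(t,x)\le\Phi(K).\tag{5.2}
$$
Let $\tau$ be the first time that $|M|=D$, capped at $t_1$. By (5.1) and right-continuity, $|V|\le K_2+\kappa|M|$ throughout $[t,t_1]$. So (2.1) gives $|U|\le R$ on $(t,\tau]$. On $\{\tau<t_1\}$ we have $K_2=\eta|M_\tau|$, and on $\{\tau=t_1\}$ we can use $k(t_1,x)\le K$. In both cases $|V_\tau|\le K+(\kappa+\eta)|M_\tau|$. Lemma 4.2 now proves (5.2).

Suppose that $k(\cdot,x)\le\Phi(K)$ on $[t',t_1]$, which is true for $t'=t_1$. Part (a) gives $k(\cdot,x)\le K_2$ on $[t'-\Delta_n,t_1]$. Then (5.2) restores the bound $\Phi(K)$ on the part of this interval that lies in $[t_1-\Delta_R,t_1]$. Finitely many repetitions prove (b). ∎

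Define
$$
\varepsilon=\frac{\delta\alpha_0}{16\alpha_1},\qquad c_1=2e^{T\|\varphi\|_\infty^2/2},\qquad c_2=\frac{2\log c_1}{\alpha_0}+2c_0T .
$$

**Lemma 5.2.** *Suppose that $k\le n/2$ on $[t,T]\times\mathbb R$. Let $x_-<x<x_+$, $p\in\mathbb R^m$ and $C\ge0$ satisfy*
$$
|\psi(y)-\psi(x)-p(y-x)|\le C+\varepsilon|y-x|\qquad\text{for }y\in[x_-,x_+].\tag{5.3}
$$
*Suppose also that $k(\cdot,x_\pm)\le K'$ on $[t,T]$, where $C+2b\le K'\le\varepsilon|x_\pm-x|$. Then*
$$
k(t,x)\le3(C+b)+c_2 .
$$

The point is that the conclusion does not depend on $K'$, $x_\pm$ or $n$.

*Proof.* Put $\pi=\rho\cdot p$. By (5.3),
$$
|g(x_+)-g(x)-\pi(x_+-x)|\le 2b+C+\varepsilon(x_+-x)\le2\varepsilon(x_+-x).
$$
Hence $\underline\rho-2\varepsilon\le\pi\le\overline\rho+2\varepsilon$, and $|1-\mathbb E\pi|\ge\delta-2\varepsilon$. Let $\varsigma$ be the sign of $1-\mathbb E\pi$.

Take the solution with $G_t=x$. It satisfies $|Y-h(G)|\le n/2$, so $|U|\le n$ and the untruncated equation (3.3) holds. Let $\tau$ be the first time that $G$ reaches $x_-$ or $x_+$, capped at $T$. With $\bar\theta=\Pi(Z+\varphi/\alpha)$, set
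$$
M=G-x,\qquad V=Y-h(x)-\pi M,\qquad N=\int_t^\cdot(Z-\pi\bar\theta)\,d\widehat W .
$$
Write $k_0=k(t,x)=\|V_t\|_\infty$, which is finite.

By right-continuity, $|Y-h(x_\pm)|\le K'+L|G-x_\pm|$ throughout $[t,T]$. If $G_\tau=x_\pm$, this gives $|Y_\tau-h(G_\tau)|\le K'\le\varepsilon|M_\tau|$. Otherwise $\tau=T$ and $|Y_\tau-h(G_\tau)|\le b$. Together with (5.3),
$$
|V_\tau|\le C+b+2\varepsilon|M_\tau|.\tag{5.4}
$$

*Step 1: a one-sided bound for $M_\tau$.* Equation (3.3) gives
$$
e^{\alpha(V_\tau-V_t-N_\tau)}=e^{\frac12\int_t^\tau|\varphi|^2ds}\;\mathcal E\big(\mathbf 1_{(t,\tau]}(e^{\alpha U}-1)*\tilde\mu\big)_T .
$$
So $\xi=(V_\tau-V_t-N_\tau)^+$ satisfies $\widehat{\mathbb E}_te^{\alpha_0\xi}\le c_1$. By Jensen's inequality and Lemma A.1(b), the same bound holds for $\mathbb E^0\xi$. It also holds for $|I|$, where $I=\mathbb E[1/\alpha]\int_t^\tau\varphi\,d\widehat W$. By Cauchy–Schwarz, $\Xi=\mathbb E^0\xi+|I|$ satisfies
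$$
\widehat{\mathbb E}_te^{\alpha_0\Xi/2}\le c_1.\tag{5.5}
$$
We have $-N_\tau\le\xi+k_0+|V_\tau|$ and $\mathbb E^0N_\tau=(1-\mathbb E\pi)M_\tau-I$. Applying $\mathbb E^0$ and (5.4) gives
$$
-(1-\mathbb E\pi)M_\tau\le\Xi+k_0+C+b+2\varepsilon|M_\tau| .
$$
Since $\delta-4\varepsilon\ge\delta/2$, it follows that $(\varsigma M_\tau)^-\le\frac2\delta(\Xi+k_0+C+b)$. We insert $|M_\tau|=\varsigma M_\tau+2(\varsigma M_\tau)^-$ in (5.4). As $8\varepsilon/\delta=\alpha_0/(2\alpha_1)\le1/2$, we obtain
$$
|V_\tau|\le2\varepsilon\varsigma M_\tau+\frac32(C+b)+\frac{k_0}2+\frac{\alpha_0}{2\alpha_1}\Xi.\tag{5.6}
$$

*Step 2: bounds for $V_t$.* The process $\exp(\alpha(V-2\varepsilon\varsigma M))$ is bounded on $[t,\tau]$. By Itô's formula, its relative drift under $\widehat{\mathbb P}$ is
$$
\tfrac12|\varphi|^2+\tfrac12\alpha^2|Z-(\pi+2\varepsilon\varsigma)\bar\theta|^2\ge0,
$$
so it is a submartingale there. Hence (5.5) and (5.6) give
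$$
V_t\le\frac32(C+b)+\frac{k_0}2+\frac{\log c_1}{\alpha_0}.
$$
In the other direction, $j\ge0$ implies $V_t\ge-\widehat{\mathbb E}_t|V_\tau|-c_0T$. We use (5.6), $\widehat{\mathbb E}_tM_\tau=0$, and Jensen's inequality in (5.5) to get
$$
V_t\ge-\frac32(C+b)-\frac{k_0}2-\frac{\log c_1}{\alpha_0}-c_0T .
$$
Thus $k_0\le\frac32(C+b)+\frac12k_0+\frac12c_2$, which is the claim. ∎

**Proposition 5.3.** *There is a constant $K^*$ such that $k\le K^*$ on $[0,T]\times\mathbb R$ for every $n\ge2\Phi(K^*)$.*

*Proof.* For $C\in\mathbb N$ put
$$
K(C)=3(C+b)+c_2,\qquad K'(C)=\Phi(K(C)),
$$
$$
D(C)=\lceil K'(C)/\varepsilon\rceil,\qquad J(C)=\lceil T/\Delta^*(K(C))\rceil .
$$
Let $R_*$ be the integer that Lemma A.3 provides for $\varepsilon$, $D$ and $J$. Set $K^*=K'(R_*)+2LR_*$. None of these quantities depends on $n$. We first show that
$$
k\le n/2\text{ on }[t,T]\times\mathbb R\quad\Longrightarrow\quad k\le K^*\text{ on }[t,T]\times\mathbb R.\tag{5.7}
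$$
Fix $x$. By Lemma A.3, $\psi$ has a chain $(C,p,y_{-J},\dots,y_J)$ with $C\le R_*$ and $|y_0-x|\le R_*$. We drop the argument $C$ and put $t_i=t\vee(T-i\Delta^*(K))$. We claim that, for $0\le i\le J$,
$$
k(s,y_l)\le K'\qquad\text{for }s\in[t_i,T]\text{ and }|l|\le J-i .
$$
For $i=0$ this follows from $k(T,\cdot)\le b$. Assume it for some $i<J$, and let $|l|\le J-i-1$. Lemma 5.2 applies at time $t_i$ to $y_{l-1}<y_l<y_{l+1}$ and gives $k(t_i,y_l)\le K$. Lemma 5.1(b) then gives $k(\cdot,y_l)\le K'$ on $[t_{i+1},t_i]$. This completes the induction. Since $t_J=t$, we have $k(\cdot,y_0)\le K'$ on $[t,T]$, and Lipschitz continuity in space proves (5.7).

Now let $n\ge2\Phi(K^*)$. Suppose that $k\le K^*$ on $[t,T]\times\mathbb R$, which is true for $t=T$. Lemma 5.1(a) gives $k\le\Phi(K^*)\le n/2$ on $[t-\Delta_n,T]\times\mathbb R$, and (5.7) improves this to $k\le K^*$. Finitely many steps reach time $0$. ∎

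*Proof of Theorem 3.4.* (a) Fix $n\ge2\Phi(K^*)$ and solve the truncated system with $G_0=\mathbb E[x_0]$. Proposition 5.3 gives $|Y-h(G)|\le K^*$. So $|U|\le2K^*\le n$, and (3.2)–(3.3) hold.

For any $t$, apply Lemma 4.2 with $R=n$, $\tau=(t+\Delta_n)\wedge T$ and $K=K^*$. Its hypothesis follows from (4.1) and $|u(\tau,G_t)-h(G_t)|\le K^*$. We get $\|G_\tau-G_t\|_t\le\Phi(K^*)$, so the integrand of $G$ is in $\mathbb H^2_{\rm BMO}$. Proposition 3.7 then shows that $Z\in\mathbb H^2_{\rm BMO}$. Any two solutions with bounded $U$ solve a common truncated system, so they coincide by Proposition 4.1.

(b) By Proposition 3.7, $\widetilde\theta=Z+\varphi/\alpha$ is optimal for the liability $g(G_T)=B+f(G_T-\mathbb E^0B)$. Lemma A.1 and (3.2) give $\mathbb E^0X_T^{\widetilde\theta}=G_T$. So $\widetilde\theta$ is an MFE.

Conversely, let $\theta'$ be any MFE and put $G'=\mathbb E[x_0]+\int\Pi(\theta')\,d\widehat W$. By Lemma A.1, $\Pi(\theta')\in\mathbb H^2_{\rm BMO}$ and the mean field of $\theta'$ is $G'_T-\mathbb E^0B$. Proposition 3.7 gives a solution $(Y',Z',U')$ of (3.3) for $G'$, with $U'$ bounded and $\theta'=Z'+\varphi/\alpha$. Then (3.2) holds too, and (a) implies $\theta'=\widetilde\theta$.

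(c) This follows from Proposition 4.1, because $n$ was chosen independently of $x_0$. ∎

## 6 Sharpness and the effect of common jumps

### 6.1 A continuum of equilibria

We use the claim to direct each type's concern towards a jump scenario in which her benchmark has a chosen slope. When these slopes average to one, a collective gamble sustains itself.

*Proof of Theorem 3.5.* Here $\widehat{\mathbb P}=\mathbb P$, and Assumptions 2.1 and 2.2 hold by [BH, Example 2.7]. Write $\partial_af(y)=(f(y+a)-f(y))/a$. As $a\downarrow0$, the infimum and supremum of $\partial_af$ over rational $y$ converge to $\underline\rho$ and $\overline\rho$. By dominated convergence there are $a>0$ and $y_0,\dots,y_M$ such that
$$
\mathbb E\min_i\partial_af(y_i)<1<\mathbb E\max_i\partial_af(y_i).\tag{6.1}
$$
Let $i^-$ and $i^+$ be $\mathcal A$-measurable indices attaining the minimum and the maximum. We can arrange that $\mathbb P(i^\pm=i)<1$ for all $i$. To do so, list every point twice and let a nontrivial event in $\mathcal A$ decide which copy is used.

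Put $I=(N_T^0-N^0_{T/2})\wedge M$ and $q_i=\mathbb P(I=i)>0$. For $\beta\in L^\infty(\mathcal A;\mathbb R^{M+1})$ with mean zero, define
$$
v_\beta(x)=\frac1\alpha\log\sum_{i=0}^Mq_i\,e^{\alpha(\beta_i-y_i+f(x+y_i))},\qquad\Theta(\beta)=\frac{\mathbb E[v_\beta(a)-v_\beta(0)]}a .
$$
The functional $\Theta$ is continuous for the supremum norm. Take $\beta_i=R(\mathbf 1_{\{i^\pm=i\}}-\mathbb P(i^\pm=i))$ and let $R\to\infty$. The term with index $i^\pm$ dominates the sum, so $\Theta(\beta)\to\mathbb E[\partial_af(y_{i^\pm})]$ by dominated convergence. By (6.1) and the intermediate value theorem, some $\beta$ with mean zero has $\Theta(\beta)=1$. Fix it and set
$$
c=\mathbb E[x_0]-a/2,\qquad B=\beta_I-y_I+c,\qquad w=v_\beta(a)-v_\beta(0).
$$
Then $\mathbb E[w]=a$ and $\mathbb E^0B=c-y_I$, so $g(x)=B+f(x-c+y_I)$.

Let $A\in\mathcal F^W_{T/2}$ be any event of probability $1/2$. Write $\mathbb P(A|\mathcal F_t)=\frac12+\int_0^tz^A\,dW$. The integrand $z^A$ is $\mathbb F^0$-predictable, belongs to $\mathbb H^2_{\rm BMO}$ and vanishes after $T/2$. Define $G_t=c+a\,\mathbb P(A|\mathcal F_t)$ and
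$$
Y_t=\begin{cases}c+v_\beta(0)+w\,\mathbb P(A|\mathcal F_t),&t\le T/2,\\[2pt] \alpha^{-1}\log\mathbb E[e^{\alpha g(G_T)}|\mathcal F_t],&t\ge T/2.\end{cases}
$$
Both expressions equal $c+v_\beta(a\mathbf 1_A)$ at time $T/2$. After that time, $e^{\alpha Y}$ is a martingale driven by $N^0$ alone, bounded above and away from zero. By Itô's formula, $Y$ solves (3.3) with $Z=wz^A$ and bounded $U$.

Proposition 3.7 shows that $wz^A$ is optimal for the liability $g(G_T)$. Since $G_0=\mathbb E[x_0]$ and $\Pi(wz^A)=az^A$, it is an MFE. Its mean field is $a\mathbf 1_A+y_I$. Events $A$ that differ with positive probability therefore give different equilibria, and there is a continuum of such events. ∎

### 6.2 An example of the effect of common jumps

Consider the hurdle $f(x)=\rho x^+$. Its extreme slopes are $-\rho^-$ and $\rho^+$. Theorem 3.4 gives a unique MFE if $\mathbb E[\rho^+]<1$. If $\mathbb E[\rho^+]>1$, Theorem 3.5 gives a market and a claim with a continuum of equilibria.

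Now let $\rho=\pm3$ with equal probabilities, and suppose that there are no common jumps, so $\mathbb F^0=\mathbb F^W$. Any candidate mean field $F$ is then replicable by an $\mathbb F^0$-predictable BMO strategy. The same holds for its Lipschitz image $F^+$, say with strategy $z$. The best response is $\theta^*+\rho z$, where $\theta^*$ is optimal for the liability $B$ alone. Its projection is $\Pi(\theta^*)$ for every $F$, because $\mathbb E[\rho]=0$. So the game has exactly one MFE for every bounded claim.

With one common Poisson process, the same population has a continuum of equilibria for a suitable claim, since $\mathbb E[\rho^+]=3/2$. Under common jump noise, uniqueness therefore cannot be decided from the average benchmark $\mathbb E[f(\cdot)]$, which here is identically zero.

## References

[B] D. Becherer. Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging. *Ann. Appl. Probab.* 16, 2006.

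[BG] N. Bäuerle and T. Göll. Nash equilibria for relative investors via no-arbitrage arguments. *Math. Methods Oper. Res.* 97, 2023.

[BH] D. Becherer and S. Hesse. Common noise by random measures: Constructing mean-field equilibria for competitive investment and hedging. arXiv:2408.01175, version of November 2026.

[BHT] D. Becherer, S. Hesse and L. Tangpi. Super- and quadratic-hedging mean-field games as risk aversion limits of portfolio games. arXiv:2612.00558.

[BJLPS] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.* 9, 1999.

[BS] P. Bank and G. Sedrakjan. How much should we care about what others know? Jump signals in optimal investment under relative performance concerns. arXiv:2503.16039.

[D] F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.* 99, 2002.

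[ET] G.-E. Espinosa and N. Touzi. Optimal investment under relative performance concerns. *Math. Finance* 25, 2015.

[F] H. Furstenberg. *Recurrence in Ergodic Theory and Combinatorial Number Theory.* Princeton University Press, 1981.

[FG] C. Feng and C. Garry. Well-posedness of fully coupled McKean-Vlasov FBSDEs with jumps under full-tuple law dependence. arXiv:2608.23203.

[FR] C. Frei and G. dos Reis. A financial market with interacting investors: does an equilibrium exist? *Math. Financ. Econ.* 4, 2011.

[FZ] G. Fu and C. Zhou. Mean field portfolio games. *Finance Stoch.* 27, 2023.

[HIM] Y. Hu, P. Imkeller and M. Müller. Utility maximization in incomplete markets. *Ann. Appl. Probab.* 15, 2005.

[HMC] M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

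[HWY] S. He, J. Wang and J. Yan. *Semimartingale Theory and Stochastic Calculus.* Science Press and CRC Press, 1992.

[K1] N. Kazamaki. A sufficient condition for the uniform integrability of exponential martingales. *Math. Rep. Toyama Univ.* 2, 1979.

[K2] N. Kazamaki. *Continuous Exponential Martingales and BMO.* Lecture Notes in Mathematics 1579, Springer, 1994.

[LL] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[LZ] D. Lacker and T. Zariphopoulou. Mean field and n-agent games for optimal investment under relative performance criteria. *Math. Finance* 29, 2019.

[MWZZ] J. Ma, Z. Wu, D. Zhang and J. Zhang. On well-posedness of forward-backward SDEs: a unified approach. *Ann. Appl. Probab.* 25, 2015.

[SZ1] P. Souganidis and T. Zariphopoulou. Mean field games with unbounded controlled common noise in portfolio management with relative performance criteria. *Math. Financ. Econ.* 18, 2024.

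[SZ2] P. Souganidis and T. Zariphopoulou. On the optimal portfolio problem with partial information and related mean field games with relative performance criteria. arXiv:2605.14519.

[TZ] L. Tangpi and X. Zhou. Optimal investment in a large population of competitive and heterogeneous agents. *Finance Stoch.* 28, 2024.

[Z] J. Zhang. The wellposedness of FBSDEs. *Discrete Contin. Dyn. Syst. Ser. B* 6, 2006.

## A Appendix

Parts (a) and (c) of the first lemma correspond to [BH, Lemmas A.2 and A.3].

**Lemma A.1.**

*(a) For predictable $z\in L^2(\widehat{\mathbb P}\otimes dt)$, we have $\mathbb E^0\int_0^Tz\,d\widehat W=\int_0^T\Pi(z)\,d\widehat W$.*

*(b) For an $\mathbb F^0$-stopping time $\tau$, we have $\widehat{\mathbb E}_\tau\mathbb E^0=\mathbb E^0\widehat{\mathbb E}_\tau$. Moreover, $\|\mathbb E^0\xi\|_\tau\le\mathbb E^0\|\xi\|_\tau$ for $\xi\in L^2(\widehat{\mathbb P})$.*

*(c) The map $\Pi$ sends $\mathbb H^2_{\rm BMO}$ into itself.*

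*Proof.* For $z=\xi\mathbf 1_{(s,t]}$ with bounded $\mathcal F_s$-measurable $\xi$, part (a) follows from (2.2). Linearity and Itô's isometry give the general case.

By immersion, $\mathbb F^0$-martingales are $\mathbb F$-martingales. Optional sampling shows that $\widehat{\mathbb E}_\tau\mathbb E^0$ is the conditional expectation given $\mathcal F_\tau^0$. Taking adjoints in $L^2(\widehat{\mathbb P})$ proves that the two operators commute. Hence
$$
\|\mathbb E^0\xi\|_\tau^2=\mathbb E^0\widehat{\mathbb E}_\tau[\xi\,\mathbb E^0\xi]\le\|\mathbb E^0\xi\|_\tau\;\mathbb E^0\|\xi\|_\tau,
$$
which proves (b). For (c), apply (a) and (b) to $\xi=\int_t^Tz\,d\widehat W$. ∎

**Lemma A.2.** *Let $\tau_0\le\tau\le(\tau_0+\Delta_R)\wedge T$ be stopping times. Let $(V,z,U)$ be square integrable and satisfy, on $[\tau_0,\tau]$,*
$$
dV_s=a_s\,ds+z_s\,d\widehat W_s+\int_EU_s(e)\,\tilde\mu(ds,de),\qquad|a_s|\le c+e^{\alpha_1R}\int_E|U_s|\,d\nu_s,
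$$
*for a constant $c\geq0$. Then*
$$
|V_{\tau_0}|\vee\Big\|\int_{\tau_0}^\tau z\,d\widehat W\Big\|_{\tau_0}\le(1+\eta)\big(\|V_\tau\|_{\tau_0}+c\big).
$$

*Proof.* Let $Q=\|V_\tau-\int_{\tau_0}^\tau a\,ds\|_{\tau_0}$. By orthogonality,
$$
Q^2=V_{\tau_0}^2+\widehat{\mathbb E}_{\tau_0}\int_{\tau_0}^\tau\Big(|z_s|^2+\int_EU_s^2\,d\nu_s\Big)ds .
$$
Cauchy–Schwarz gives $Q\le\|V_\tau\|_{\tau_0}+c+e^{\alpha_1R}\sqrt{c_\nu\Delta_R}\,Q$. The claim follows from (3.5). ∎

The last lemma is in the spirit of the affine approximation results in [BJLPS]. Its proof passes to an invariant measure, as in Furstenberg's correspondence principle [F].

Fix $\varepsilon>0$ and functions $D,J:\mathbb N\to\mathbb N$. A *chain* for $\psi:\mathbb R\to\mathbb R^m$ consists of $C\in\mathbb N$, $p\in\mathbb R^m$ and points $y_{-J(C)}<\dots<y_{J(C)}$ with gaps at least $D(C)$, such that
$$
|\psi(y)-\psi(y_i)-p(y-y_i)|<C+\varepsilon|y-y_i|\qquad\text{for all }i\text{ and all }y\in[y_{-J(C)},y_{J(C)}].
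$$

**Lemma A.3.** *There is $R_*\in\mathbb N$, depending only on $m,L,\varepsilon,D,J$, with the following property. For every $L$-Lipschitz $\psi:\mathbb R\to\mathbb R^m$ and every $x\in\mathbb R$, there is a chain for $\psi$ with $C\le R_*$ and $|y_0-x|\le R_*$.*

*Proof.* Let $\mathcal L$ be the set of $L$-Lipschitz functions $\mathbb R\to\mathbb R^m$ that vanish at $0$. With locally uniform convergence it is compact and metrizable. The shift $(\mathsf S\psi)(y)=\psi(y+1)-\psi(1)$ is a homeomorphism of $\mathcal L$. The functions for which a given tuple is a chain form an open set. Hence the set $\mathcal N\subseteq\mathcal L$ of functions without any chain is compact. It is also shift invariant.

Suppose that $\mathcal N$ is nonempty. Then it carries an ergodic invariant probability measure $\mathfrak m$. For $i\in\mathbb N$,
$$
\psi(i)=\sum_{l=0}^{i-1}(\mathsf S^l\psi)(1),\qquad\psi(-i)=-\sum_{l=1}^{i}(\mathsf S^{-l}\psi)(1).
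$$
Put $p=\int\psi(1)\,\mathfrak m(d\psi)$. Birkhoff's theorem and the Lipschitz bound give $\psi(y)/y\to p$ as $|y|\to\infty$, for $\mathfrak m$-a.e. $\psi$. So for some $C\in\mathbb N$, the set
$$
\mathcal K=\{\psi\in\mathcal N:\ |\psi(y)-py|\le C-1+\varepsilon|y|\text{ for all }y\in\mathbb R\}
$$
has positive measure. By Poincaré recurrence, some $\psi\in\mathcal N$ has $\mathsf S^i\psi\in\mathcal K$ for infinitely many $i\in\mathbb N$. Choose $2J(C)+1$ of these integers with gaps at least $D(C)$. They form a chain for $\psi$, a contradiction.

Thus every element of $\mathcal L$ has a chain. By compactness, finitely many tuples suffice for all of $\mathcal L$. Let $R_*$ bound their values of $C$ and $|y_0|$. Applying this to $\psi(x+\cdot)-\psi(x)$ and translating the chain by $x$ proves the lemma. ∎
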